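# Convex Surrogates for Noisy Classification: Impossibility, Separation, and Double Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are usually trained by minimizing a convex surrogate risk. For halfspaces with Massart noise, the known efficient learners use a nonconvex loss or several adaptive phases. Whether one convex surrogate could replace them has remained open, because existing impossibility results concern losses of the margin of a linear predictor. In this paper, we show that it cannot, even under the Gaussian marginal, in any lifted dimension and with any rule for decoding a classifier from an approximate minimizer. The required optimization precision is superpolynomially small, and the same holds under Tsybakov noise with fixed parameters. We also give an exponential separation between convex risk minimization and statistical query learning. Finally, we show that the obstruction disappears when the loss may look at two independent examples: every statistical query algorithm then reduces to one convex risk minimization with polynomial dimension and inverse-polynomial precision.

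## 1 Introduction

The usual way to learn a classifier is to replace the zero-one loss by a convex one. Label noise makes this difficult. Under Massart noise, each label of a halfspace is flipped with an unknown, input-dependent probability of at most $(1-\beta)/2$. For the Gaussian marginal on $\mathbb R^d$, Diakonikolas et al. [13] reach error $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon,1/\beta)$ with a nonconvex surrogate, and they remark that the convex approach appears to fail inherently. Failure has been proved for losses of the form $\varphi(y\langle w,x\rangle)$ [3, 4, 11]. These results leave open whether other features, another loss, or a rounding step would succeed. Statistical query (SQ) hardness, the general tool against convex relaxations [17], cannot decide the question because the problem is SQ learnable.

We begin with the general single-sample risk
$$L(w)=\mathbb E\,\ell(w;z),\qquad z=(x,y),$$
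where $w$ ranges over a convex set of any dimension. We require convexity only of the risk, and only on the distributions to be learned. An arbitrary decoder must turn every $\alpha$-approximate minimizer into a good classifier. With the domain and the Lipschitz constant normalized, we prove that Gaussian halfspaces with $\beta=\epsilon=1/d$ force
$$\alpha\le d^{-\Omega(\log d/\log\log d)}.$$
The same bound holds for Tsybakov noise with any fixed exponent. For an SQ learnable class on $d+O(\log d)$ bits with random classification noise of rate at most $1/4$, we prove $\alpha=O(2^{-d/2})$. A lookup table attains this precision up to polynomial factors.

We then turn to the double-sample risk
$$L(w)=\mathbb E\,\ell(w;z,z'),$$
where $z$ and $z'$ are independent examples. Such a risk can contain the square of an expected residual. We use this to compile any SQ algorithm, however adaptive, into one risk that is convex under every distribution. In particular, Massart halfspaces have a convex surrogate of inverse-polynomial precision with two examples per loss, and have none with one.

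## 2 Related work

Long and Servedio [23] showed that random classification noise defeats convex potential boosters. Mansour et al. [24] showed that this depends on the model class, so a general impossibility result must allow arbitrary representations. Awasthi et al. [3] asked what one-shot hinge minimization achieves under Massart noise and proved that it fails under the uniform marginal. Awasthi et al. [4] extended this to a family of margin losses. Diakonikolas et al. treated all decreasing convex margin losses under adversarially chosen marginals [11], and convex margin losses under the Gaussian marginal with adversarial labels [14]. Daniely et al. [10] allowed kernel features in the agnostic setting, still with a margin loss. Chornomaz et al. [8] introduced reductions to stochastic convex optimization with arbitrary losses and decoders, and bounded the dimension from below by the VC and dual VC dimensions. We use their notion of reduction but bound the precision, since their bound is only linear in $d$ for halfspaces. Feldman et al. [17] showed that convex risk minimization can be carried out with statistical queries [22]. Our results decide the converse. Abbe et al. [1, 2] studied staircase functions and separated neural networks from linear methods on them. Our exponential separation uses a noisy Boolean variant of these functions.

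Several ingredients of our proofs are known. Kasiviswanathan et al. [21] and Dagan and Feldman [9] constructed problems in which one stage must be learned before the next becomes visible. Diakonikolas et al. [15] hid a direction by matching Gaussian moments. Baird [5] used two independent samples to minimize a squared Bellman residual, and Casalaina-Martin et al. [7] studied losses of several observations for property elicitation. Feldman [16] built convex losses from exponentially many nearly orthogonal vectors, and Impagliazzo et al. [19] stabilized SQ answers with randomly shifted grids. To our knowledge, the geometric decay behind Theorem 1 and the convex compilation in Theorem 4 are new.

## 3 Preliminaries

### 3.1 Classification problem

Fix a probability measure $\mu$ on a set $X$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. A function $f:X\to[-1,1]$ defines a distribution on $X\times\{\pm1\}$ through $x\sim\mu$ and $\mathbb E[y\mid x]=f(x)$. A *problem* is a set $\mathcal F$ of such functions. The error of a classifier $h$ is
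$$\mathrm{err}_f(h)=\mu(h\ne\operatorname{sgn}f).$$
We consider three problems.

- **Massart halfspaces $\mathcal M_{d,\beta}$.** Here $\mu=N(0,I_d)$, and $f(x)\operatorname{sgn}\langle\theta,x\rangle\ge\beta$ almost everywhere for some $\theta\neq0$.
- **Tsybakov halfspaces $\mathcal T_{d,a}$.** Here $\mu=N(0,I_d)$, $\operatorname{sgn}f(x)=\operatorname{sgn}\langle\theta,x\rangle$ almost everywhere, and $\mu(|f|\le s)\le(16s)^a$ for all $s>0$.
- **Noisy staircases $\mathcal S_{d,\beta}$.** Here $\mu$ is uniform on $[d^3]\times\{\pm1\}^d$. A staircase is $c(j,u)=\sigma_j\prod_{l\in S_j}u_l$, where $\sigma_j\in\{\pm1\}$, $S_0=\emptyset$, and $|S_j\triangle S_{j-1}|\le1$. The problem consists of the functions $bc$ with a constant $b\in[\beta,1]$.

### 3.2 Definitions and notation

**Definition 1.** A *single-sample convex surrogate* (SCS) for $\mathcal F$ consists of a compact convex subset $W$ of the unit ball of some $\mathbb R^p$, a loss $\ell(w;x,y)$, and a map $w\mapsto h_w$ to classifiers, such that:

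1. $\ell(\cdot;x,y)$ is $M(x)$-Lipschitz, where $\mathbb E M^2\le1$;
2. the risk $L_f(w)=\mathbb E\,\ell(w;x,y)$ is convex for every $f\in\mathcal F$.

A *double-sample convex surrogate* (DCS) is defined in the same way, with $\ell(w;z,z')$ and $M(x,x')$ depending on two independent examples.

We subtract $\ell(w_{\rm ref};\cdot)$ for a fixed $w_{\rm ref}\in W$, so all risks are finite.

**Definition 2.** A surrogate *learns $\mathcal F$ to error $\epsilon$ with precision $\alpha>0$* if, for every $f\in\mathcal F$,
$$L_f(w)\le\min_W L_f+\alpha\ \Longrightarrow\ \mathrm{err}_f(h_w)\le\epsilon\qquad\text{for all }w\in W.\tag{1}$$
The surrogate may be drawn at random, independently of the labeled data. In that case, (1) must hold with probability at least $2/3$ for each $f$.

The unit bounds only fix the scale. On this scale, the standard guarantee for stochastic gradient descent uses $O(\alpha^{-2})$ examples.

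In polynomial dimension, bounded convex losses are covered even if they are not Lipschitz. Suppose that each $\ell(\cdot;z)$ is convex with values in $[0,1]$. By John's theorem, an affine map places $W$ between the centered balls of radii $1/p$ and $1$ in its affine hull. The loss $\ell((1-\alpha/2)w;z)$ is then $(2p/\alpha)$-Lipschitz, and its minimal risk is larger by at most $\alpha/2$. Rescaling it gives precision $\alpha^2/(4p)$.

An *SQ algorithm* for a distribution $D$ on a set $Z$ adaptively chooses $q$ functions $\phi:Z\to[-1,1]$. For each, it receives a number within $\tau\in(0,1]$ of $\mathbb E_D\phi$. We assume that it makes exactly $q$ queries and produces an output on every answer sequence. It is *efficient* if it and its queries are computable in polynomial time on every answer sequence. The proofs are collected in the Appendix.

## 4 Single-sample convex surrogate (SCS)

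### 4.1 Precision bound

Our lower bounds use a random target that is revealed in stages. Let $F$ be a random element of $\mathcal F$ on a finite probability space. Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_k$ be a filtration, and put $F_i=\mathbb E[F\mid\mathcal G_i]$.

**Assumption 1.** There are $K\ge2$ and $\xi\ge0$ such that the following hold.

1. *Slack.* For $0\le i<k$, the function $F_i+K(F-F_{i+1})$ is always within distance $K\xi$ of an element of $\operatorname{conv}\mathcal F$.
2. *Hiding.* For $0\le i<k$ and every $\psi\in L_2(\mu)$,
$$\mathbb E\big[\langle F-F_{i+1},\psi\rangle^2\mid\mathcal G_i\big]\le\xi^2\|\psi\|^2.$$
3. *Unpredictability.* Every $\mathcal G_k$-measurable classifier $h$ satisfies $\Pr[\mathrm{err}_F(h)\le\epsilon]\le1/2$.

These conditions limit every SCS (Appendix A.2).

**Theorem 1.** *Under Assumption 1, every SCS that learns $\mathcal F$ to error $\epsilon$ has precision $\alpha\le24K^{-k}+72\xi$.*

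To see the mechanism, consider the minimizer of the risk for $F_i$. The stages after $i+1$ barely change the gradient there, even when amplified by $K$. By convexity, $K$ times what the true minimizer gains from those stages is essentially at most what it loses on $F_i$. By optimality, that loss is at most its gain from the stages after $i$. The gains therefore shrink by a factor $K$ at each stage.

### 4.2 Halfspaces

Our main application is the following (Appendix A.3).

**Theorem 2.** *For every $a>0$, there is $c>0$ such that the following holds for all large $d$. Let $\mathcal F$ be either $\mathcal M_{d,\beta}$ with $\beta=d^{-a}$, or $\mathcal T_{d,a}$. Every SCS that learns $\mathcal F$ to error $1/d$ has precision*
$$\alpha\le d^{-c\ln d/\ln\ln d}.$$

Both problems are learnable in time $\mathrm{poly}(d)$ [12, 13]. Thus no SCS for Massart halfspaces has precision $1/\mathrm{poly}(d,1/\epsilon,1/\beta)$. The theorem does not exclude precision $1/\mathrm{poly}(d,1/\epsilon)$ for a fixed Massart parameter $\beta$.

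The Massart bound also holds for the uniform marginal on the sphere or the ball. A radial map transports the Gaussian to either marginal and preserves the Massart condition. Composing a surrogate with this map preserves its precision.

### 4.3 Staircases

For staircases, the separation is exponential and holds at a constant noise rate (Appendix A.4).

**Theorem 3.** *Let $d\ge3$ and $0<\beta\le1/2$. An efficient SQ algorithm learns $\mathcal S_{d,\beta}$ exactly with $d^3(d+1)$ queries of tolerance $\beta/(3d^3)$. However, every SCS that learns $\mathcal S_{d,\beta}$ to error $1/2-1/d$ has precision*
$$\alpha\le96\cdot2^{-d/2}.$$
*Conversely, a linear loss with one parameter per input learns it to error $\epsilon$ with precision $\frac12\beta\epsilon\,d^{-3/2}2^{-d/2}$.*

The lower bound uses (1) only at the noise rate $(1-\beta)/2$. For losses that are convex on each example, it therefore holds even when the noise rate is known exactly.

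## 5 Double-sample convex surrogate (DCS)

Theorem 1 depends on the risk being affine in $f$. With two examples, the risk can be quadratic in $f$, and this is enough to simulate any SQ algorithm.

### 5.1 Residual objective

We represent the algorithm by a binary tree. Each internal node $v$ has a query $\phi_v$ with mean $\bar\phi_v$, and the run moves to the child $vs$ with $s=\operatorname{sgn}\bar\phi_v$. Give each node a mass $m_v$ and an auxiliary variable $u_v$, and consider the system
$$m_\emptyset=1,\qquad m_{v+}+m_{v-}=m_v,\qquad u_{vs}=s\bar\phi_vm_{vs},\qquad u_{vs}\ge0.$$
The last two conditions prevent positive mass from entering the wrong child. Writing $t_-=\max\{-t,0\}$, define
$$g_v=(m_{v+}+m_{v-}-m_v)^2+\sum_{s=\pm}\Big[\big(u_{vs}-s\phi_v(z)m_{vs}\big)\big(u_{vs}-s\phi_v(z')m_{vs}\big)+(u_{vs})_-^2\Big].\tag{2}$$
By independence, its expectation is the convex squared residual
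$$\bar g_v=(m_{v+}+m_{v-}-m_v)^2+\sum_{s=\pm}\Big[(u_{vs}-s\bar\phi_vm_{vs})^2+(u_{vs})_-^2\Big].\tag{3}$$
Errors in this system only add up along the run. There are exponentially many variables, so we store them along nearly orthogonal directions. We also flatten each term near zero, while keeping it convex, so that the unused nodes contribute nothing.

### 5.2 Completeness

This construction gives the following result (Appendix A.5).

**Theorem 4.** *Let $\mathcal A$ be an SQ algorithm with $q$ queries of tolerance $\tau$, and let $\delta\in(0,1)$. There are a randomized loss $\ell(w;z,z')$ on the unit ball of $\mathbb R^p$, a decoder, and a precision $\alpha$, with $p,1/\alpha\le\mathrm{poly}(q,1/\tau,1/\delta)$, such that:*

1. *The loss is continuously differentiable and $1$-Lipschitz. Its risk is convex under every distribution $D$.*
2. *For every $D$, with probability at least $1-\delta$, all $\alpha$-approximate minimizers decode to the output of a single run of $\mathcal A$ with $\tau$-accurate answers.*
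3. *If $\mathcal A$ is efficient, then the loss, its gradient, and the decoder are computable in polynomial time in real arithmetic.*

**Corollary 1.** *Both $\mathcal M_{d,\beta}$ and $\mathcal S_{d,\beta}$ are learned to error $\epsilon$ by an efficiently computable DCS with $p,1/\alpha\le\mathrm{poly}(d,1/\epsilon,1/\beta)$.*

### 5.3 Convexity of the loss

The function (2) is convex in expectation, but it need not be convex for a given pair of examples. This cannot be avoided (Appendix A.4).

**Proposition 1.** *Suppose that a DCS learns $\mathcal S_{d,1/10}$ to error $1/2-1/d$, where $d\ge3$, and that $\ell(\cdot;z,z')$ is convex for every $z,z'$. Then $\alpha\le96\cdot2^{-d/2}$.*

## 6 Conclusion

We have shown that one convex risk minimization with a single-sample loss cannot learn Massart or Tsybakov halfspaces at inverse-polynomial precision, whatever its dimension and decoder. It is also exponentially weaker than SQ learning. With two examples per loss, convex risk minimization simulates every SQ algorithm. The best single-sample precision for halfspaces at a fixed Massart noise rate remains open.

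# Appendix

## A.1 Auxiliary lemmas

The first lemma cancels the low Gaussian moments of a function by a uniformly small correction. Let $\mathsf h_0,\mathsf h_1,\dots$ be the Hermite functions. They are orthonormal in $L_2(\mathbb R,dt)$ and satisfy $|\mathsf h_l|\le\pi^{-1/4}<1$ [20]. The first $m$ of them span the functions $P(t)e^{-t^2/2}$ with $\deg P<m$.

**Lemma A.1.** *For $g\in L_1(\mathbb R,dt)$, let $\Pi g=\sum_{l<m}\big(\int g\mathsf h_l\,dt\big)\mathsf h_l$. Then $|\Pi g|\le m\int|g|\,dt$. Moreover, $g-\Pi g$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $m$.*

*Proof.* The bound follows from $|\mathsf h_l|\le1$. The orthogonality follows from $\int(g-\Pi g)\mathsf h_l\,dt=0$ for $l<m$. ∎

The second lemma is a form of the hidden-direction estimate of [15].

**Lemma A.2.** *Let $x\sim N(0,I_r)$ be independent of a random variable $\omega$. Suppose that $g(t,\omega)$ is bounded and, for every $\omega$, is orthogonal under $t\sim N(0,1)$ to all polynomials of degree less than $m$. Put $g_v=g(\langle v,x\rangle,\omega)$, where $v$ is uniform on $\{\pm r^{-1/2}\}^r$. Then every square-integrable $\psi(x,\omega)$ satisfies*
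$$\mathbb E_v\langle g_v,\psi\rangle^2\le(m/r)^{m/2}\|g\|^2\|\psi\|^2.$$

*Proof.* Expand $g=\sum_{l\ge m}g_l(\omega)H_l(t)$ in orthonormal Hermite polynomials. Then
$$|\langle g_v,g_{v'}\rangle|=\Big|\sum_{l\ge m}\|g_l\|^2\langle v,v'\rangle^l\Big|\le|\langle v,v'\rangle|^m\|g\|^2.$$
For independent $v,v'$, Cauchy–Schwarz gives
$$\mathbb E_v\langle g_v,\psi\rangle^2=\langle\mathbb E_v\,g_v\otimes g_v,\psi\otimes\psi\rangle\le\big(\mathbb E\langle g_v,g_{v'}\rangle^2\big)^{1/2}\|\psi\|^2.$$
Finally, $\langle v,v'\rangle$ is an average of $r$ independent signs. Hence $\mathbb E\langle v,v'\rangle^{2m}\le(2m-1)!!\,r^{-m}\le(m/r)^m$. ∎

The third lemma flattens a function near the origin. The operation is affine, so it commutes with expectations.

**Lemma A.3.** *There is an absolute constant $C\ge1$ with the following property. For each $\lambda>0$, there are functions $\chi,P$ on $\mathbb R^5$ such that, whenever $g(0)=0$, $\nabla g(0)=0$, and $\nabla g$ is $12$-Lipschitz, the function $Tg=\chi g+P$ satisfies:*

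1. *$Tg(a)=0$ for $\|a\|\le\lambda$, and $\nabla Tg$ is $C$-Lipschitz;*
2. *$-C\lambda^2\le Tg(a)-g(a)\le C\lambda\|a\|$;*
3. *if $g$ is convex, then $Tg$ is convex and nonnegative.*

*Proof.* The scaling $g\mapsto\lambda^{-2}g(\lambda\,\cdot)$ reduces the claim to $\lambda=1$. Let $\chi\in[0,1]$ be a $C^2$ piecewise polynomial function of $\|a\|$ that equals $0$ for $\|a\|\le2$ and $1$ for $\|a\|\ge3$. We have $|g(a)|\le6\|a\|^2$ and $\|\nabla g(a)\|\le12\|a\|$. Thus $\nabla(\chi g)$ is $C_0$-Lipschitz for an absolute constant $C_0$. Set
$$P(a)=C_0\big[(\|a\|-1)_+^2-(\|a\|-3)_+^2\big].$$
This function is convex, has a Lipschitz gradient, and satisfies $0\le P(a)\le4C_0\|a\|$. Together with $|\chi g-g|\le6\|a\|^2\mathbf 1\{\|a\|\le3\}$, this proves the first two claims.

Now let $g$ be convex, so that $g\ge0$ and $Tg\ge0$. On $2<\|a\|<3$, the eigenvalues of $\nabla^2P$ are $2C_0$ and $2C_0(1-1/\|a\|)$. Both are at least $C_0$, so $\nabla^2Tg\succeq0$ almost everywhere there. Inside this annulus $Tg=P$, and outside it $Tg=g+P$. Thus $Tg$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, and is convex. ∎

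## A.2 SCS precision bound

We state the main estimate for a general affine family of risks, because Proposition 1 also needs it.

**Lemma A.4.** *Let $\nu$ be a probability measure and let $A:W\to\mathbb R$ be Lipschitz. Let $b(w;\cdot)\in L_2(\nu)$, where $b(\cdot;\omega)$ is $M(\omega)$-Lipschitz and $\|M\|\le1$. For $f\in L_2(\nu)$, put*
$$B_f(w)=\langle f,b(w;\cdot)\rangle,\qquad L_f=A+B_f.$$
*Suppose that a random function $F$ with $|F|\le1$ satisfies the slack and hiding conditions in $L_2(\nu)$, with $\operatorname{conv}\mathcal F$ replaced by $\{f:L_f\text{ is convex}\}$. Then some $\mathcal G_k$-measurable $\hat w\in W$ satisfies*
$$\mathbb E\big[L_F(\hat w)-\min_WL_F\big]\le4K^{-k}+12\xi.$$

*Proof.* We first reduce to smooth functions. Work in the affine hull of $W$, and extend $A$ and $b$ to it by projection onto $W$. Let $V$ have a smooth density compactly supported in the relative interior of $W$. Replace $b(w;\omega)$ by $\mathbb E_V\,b((1-t)w+tV;\omega)$, and do the same for $A$. The new functions are smooth and keep their Lipschitz bounds. Convex risks remain convex on $W$, and $L_F$ changes uniformly by $O(t)$. The best $\mathcal G_k$-measurable point exists by compactness, so we may prove the smooth case and let $t\to0$.

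Note that $B_g$ is $\|g\|$-Lipschitz and that $W$ has diameter at most $2$. Let $w^*$ minimize $L_F$, and let $w_i$ be a $\mathcal G_i$-measurable minimizer of $L_{F_i}$. Define
$$s_i=\mathbb E[L_{F_i}(w^*)-L_F(w^*)]=-\mathbb E\,B_{F-F_i}(w^*),$$
$$e_i=\mathbb E[L_{F_i}(w^*)-L_{F_i}(w_i)],\qquad \delta_i=\mathbb E[L_F(w_i)-L_F(w^*)].$$
Since $L_f$ is affine in $f$, we have $\mathbb EL_F(w_i)=\mathbb EL_{F_i}(w_i)$. Therefore
$$s_i=e_i+\delta_i,\qquad e_i\ge0,\qquad\delta_i\ge0.\tag{4}$$
Moreover, $s_0=\mathbb E[B_{F-F_0}(w_0)-B_{F-F_0}(w^*)]\le4$.

Fix $i<k$, and put $g=F-F_{i+1}$ and $\tilde L=L_{F_i}+KB_g$. By slack, $\tilde L$ is a convex function plus a $K\xi$-Lipschitz one. Hence
$$\tilde L(w^*)-\tilde L(w_i)\ge\langle\nabla\tilde L(w_i),w^*-w_i\rangle-4K\xi\ge-2K\|\nabla B_g(w_i)\|-4K\xi.\tag{5}$$
The second inequality uses the optimality condition $\langle\nabla L_{F_i}(w_i),w^*-w_i\rangle\ge0$.

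Given $\mathcal G_i$, the functions $\partial_lb(w_i;\cdot)$ are fixed. Applying the hiding condition to each of them gives
$$\mathbb E\|\nabla B_g(w_i)\|^2=\sum_l\mathbb E\langle g,\partial_lb(w_i;\cdot)\rangle^2\le\xi^2\|M\|^2\le\xi^2.$$
Since $\mathbb EB_g(w_i)=0$, the left side of (5) has expectation $e_i-Ks_{i+1}$. Thus $e_i-Ks_{i+1}\ge-6K\xi$, and (4) yields
$$s_{i+1}\le s_i/K+6\xi.$$
Iterating with $K\ge2$ gives $\delta_k\le s_k\le4K^{-k}+12\xi$. Take $\hat w=w_k$. ∎

**Proof of Theorem 1.** By averaging, fix the randomness of the surrogate so that (1) holds for $F$ with probability at least $2/3$. Its risk has the form in Lemma A.4 with
$$A(w)=\tfrac12\mathbb E_\mu[\ell(w;x,1)+\ell(w;x,-1)],\qquad b(w;x)=\tfrac12[\ell(w;x,1)-\ell(w;x,-1)].$$
Because $L_f$ is affine in $f$, it is convex for every $f\in\operatorname{conv}\mathcal F$. Let $\hat w$ be given by the lemma. Whenever (1) holds, either $\hat w$ has excess risk greater than $\alpha$, or $\mathrm{err}_F(h_{\hat w})\le\epsilon$. Markov's inequality and unpredictability give
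$$\frac23\le\frac{4K^{-k}+12\xi}{\alpha}+\frac12,$$
which is the claim. ∎

## A.3 SCS for halfspaces

**Proof of Theorem 2.** Put $\beta=d^{-a}$ in the Massart case and $\beta=d^{-1/(3a)}$ in the Tsybakov case. Set
$$m=\lceil\ln d\rceil,\quad k=\Big\lfloor\frac{\ln d}{8\ln\ln d}\Big\rfloor,\quad n=2k+1,\quad r=\lfloor d/n\rfloor,$$
$$\rho=\frac1{4m^3},\qquad K=\frac1{24\beta},\qquad\xi=e^{-m^2/10}.$$
We have $\rho^k=d^{-3/8+o(1)}$. For large $d$, therefore,
$$n\le m,\quad\beta\le\tfrac1{48},\quad m/r\le e^{-m/2},\quad2m\rho^k\le d^{-1/3},\quad\rho^{2k}>8/d.\tag{6}$$

*Construction.* Take $n$ disjoint blocks $x^{(1)},\dots,x^{(n)}$ of $r$ coordinates. Draw $v_1,\dots,v_n$ independently and uniformly from $\{\pm r^{-1/2}\}^r$, and let $\mathcal G_i$ be generated by $v_1,\dots,v_{k+i}$. Write
$$t_j=\langle v_j,x^{(j)}\rangle,\qquad u_j=\sum_{l\le j}\rho^lt_l.$$
For fixed $v_1,\dots,v_n$, the $t_j$ are independent standard Gaussians. The target halfspace is $\operatorname{sgn}u_n$.

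For $j\ge2$, let $J_j=\operatorname{sgn}u_j-\operatorname{sgn}u_{j-1}$ and $I_j=\mathbf 1\{|t_j|\le m\}$. As a function of $t_{j-1}$ alone, $J_j$ is bounded by $2$ and is supported on an interval of length $\rho|t_j|$. Let $\Pi J_j$ denote the operator of Lemma A.1 applied in that variable. Then $|I_j\Pi J_j|\le2m^2\rho=1/(2m)$. Define
$$U=\operatorname{sgn}u_n-\sum_{j=2}^nI_j\Pi J_j,\qquad O=\{|u_k|>2m\rho^{k+1}\},$$
$$F=2\beta U+\tfrac1{16}\mathbf 1_O\operatorname{sgn}u_n.$$

*Membership.* Since $|U-\operatorname{sgn}u_n|\le1/2$, we have
$$\beta+\tfrac1{16}\mathbf 1_O\le F\operatorname{sgn}u_n\le1.$$
Thus $F\in\mathcal M_{d,\beta}$. The standard deviation of $u_k$ is at least $\rho$, so $\mu(O^c)\le2m\rho^k\le d^{-1/3}$. In the Tsybakov case, $\mu(|F|\le s)$ is therefore zero for $s<\beta$ and at most $\beta^a\le s^a$ for $\beta\le s\le1/16$. The condition is trivial for $s>1/16$, so $F\in\mathcal T_{d,a}$.

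*A decomposition.* Write $F=2\beta U+H+\Gamma$, where $H=\frac1{16}\mathbf 1_O\operatorname{sgn}u_k$ is $\mathcal G_0$-measurable. If all $|t_j|\le m$, then $|u_n-u_k|\le2m\rho^{k+1}$, and hence $\Gamma=0$. Since $|\Gamma|\le1/8$ and $\mu(|t_j|>m)\le e^{-m^2/2}$, for large $d$ we always have
$$\|\Gamma\|\le\sqrt n\,e^{-m^2/4}\le\xi/3.\tag{7}$$

*Slack.* Every $f$ with $|f|\le3/8$ is the average of $f+\frac12\operatorname{sgn}x_1$ and $f-\frac12\operatorname{sgn}x_1$. Both belong to $\mathcal M_{d,1/8}\subseteq\mathcal F$, so $f\in\operatorname{conv}\mathcal F$.

The contribution of $2\beta U+H$ to $F_i+K(F-F_{i+1})$ is bounded pointwise by
$$3\beta+\tfrac1{16}+6K\beta\le\tfrac38.$$
By (7), the contribution of $\Gamma$ has norm at most $(1+2K)\xi/3\le K\xi$. This proves the slack condition.

*Hiding.* Telescoping gives $U=\operatorname{sgn}u_1+\sum_{j=2}^n\Delta_j$, where
$$\Delta_j=I_j(J_j-\Pi J_j)+(1-I_j)J_j$$
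depends only on $t_1,\dots,t_j$. The first summand is bounded by $3$ and is orthogonal to polynomials of degree less than $m$ in $t_{j-1}$. The second has norm at most $2e^{-m^2/4}$.

If $j\ge k+i+2$, then $v_{j-1}$ is not among the vectors generating $\mathcal G_i$. Condition on all the other vectors and apply Lemma A.2 to block $j-1$. With (6), this gives
$$\mathbb E[\langle\Delta_j,\psi\rangle^2\mid\mathcal G_i]^{1/2}\le5e^{-m^2/8}\|\psi\|.$$
Now $F-F_{i+1}=Y-\mathbb E[Y\mid\mathcal G_{i+1}]$, where $Y=2\beta\sum_{j\ge k+i+2}\Delta_j+\Gamma$. Subtracting this conditional expectation does not increase the conditional second moment of $\langle Y,\psi\rangle$. By Minkowski's inequality, for large $d$,
$$\mathbb E[\langle F-F_{i+1},\psi\rangle^2\mid\mathcal G_i]^{1/2}\le\big(5ne^{-m^2/8}+\xi/3\big)\|\psi\|\le\xi\|\psi\|.$$

*Unpredictability.* Given $\mathcal G_k$, pair each value of $v_n$ with $-v_n$. The two normal vectors have a common part of norm at most $2\rho$, and opposite orthogonal parts of norm $\rho^{2k+1}$. The two halfspaces therefore disagree on a set of measure at least
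$$\frac2\pi\arctan\frac{\rho^{2k}}2\ge\frac{\rho^{2k}}4>\frac2d.$$
No classifier has error at most $1/d$ for both.

Theorem 1 now gives $\alpha\le24(24\beta)^k+72e^{-m^2/10}$. This is at most $d^{-c\ln d/\ln\ln d}$ for some $c=c(a)>0$. ∎

## A.4 Staircases

**Proof of Theorem 3.** Write $\chi_S(u)=\prod_{l\in S}u_l$, and call the first input coordinate the address.

*SQ algorithm.* Suppose that $S_{j-1}$ is known. For each of the $d+1$ candidates $S$ for $S_j$, query $y\chi_S(u)\mathbf 1\{\text{address}=j\}$. Its mean is $b\sigma_j/d^3$ if $S=S_j$, and zero otherwise. Tolerance $\beta/(3d^3)$ identifies $S_j$ and $\sigma_j$.

*Lower bound.* Draw the signs independently and uniformly. Obtain $S_j$ from $S_{j-1}$ by toggling the coordinate congruent to $j$ modulo $d$, independently with probability $1/2$. Let $F=\beta c$, and let $\mathcal G_i$ be generated by the first $id$ sets and signs. Then $F_i=F\,\mathbf 1\{j\le id\}$. We verify Assumption 1 with $k=d$, $K=2$, and $\xi=2^{-d/2}$.

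The function $F_i+2(F-F_{i+1})$ has the form $a_jc(j,u)$ with $a_j\in\{\beta,0,2\beta\}\subseteq[-1,1]$. It is an average of staircases obtained from $c$ by flipping signs independently. This proves slack.

For $j>(i+1)d$, the set $S_j$ is uniform given $\mathcal G_i$. Let $\hat\psi_j(S)$ be the Fourier coefficients of $\psi(j,\cdot)$. Cauchy–Schwarz and Parseval's identity give the hiding condition:
$$\mathbb E[\langle F-F_{i+1},\psi\rangle^2\mid\mathcal G_i]\le d^{-3}\sum_{j>(i+1)d}\mathbb E[\hat\psi_j(S_j)^2\mid\mathcal G_i]\le2^{-d}\|\psi\|^2.$$

If $h$ is $\mathcal G_d$-measurable, then $\langle h,c\rangle\le1/d+Y$, where $Y=d^{-3}\sum_{j>d^2}\sigma_j\hat h_j(S_j)$. Independence of the signs gives $\mathbb EY^2\le d^{-3}$. Error at most $1/2-1/d$ requires $Y\ge1/d$, which has probability at most $1/d$. This proves unpredictability. Theorem 1 gives $\alpha\le24\cdot2^{-d}+72\cdot2^{-d/2}$.

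*Lookup table.* On the unit ball of $\mathbb R^X$, take $\ell(w;x,y)=-yw_x$ and $h_w(x)=\operatorname{sgn}w_x$. If $h_w$ has error $e$, then $\sum_xc(x)w_x\le\sqrt{(1-e)|X|}$. The excess risk is therefore at least $\beta e/(2\sqrt{|X|})$, and $|X|=d^32^d$. ∎

**Proof of Proposition 1.** Use the same prior with $F=c/10$, and let $\nu$ be uniform on pairs of labeled examples. The risk has the form in Lemma A.4, with $A=\mathbb E_\nu\ell$, $b=\ell$, and the random function
$$\Phi=yF(x)+y'F(x')+yy'F(x)F(x')\in[-0.19,0.21].$$
Put $\Phi_i=\mathbb E[\Phi\mid\mathcal G_i]$. Then $1+\Phi_i+2(\Phi-\Phi_{i+1})\ge0.01$. The corresponding risk is a nonnegative combination of convex losses, so slack holds with $K=2$.

Fix the two addresses. Each of the three terms of $\Phi$ is a character in $(u,u',y,y')$ with a coefficient of modulus at most $1/10$. If the term involves no address above $(i+1)d$, it cancels in $\Phi-\Phi_{i+1}$. Otherwise, its character takes any given value with probability at most $2^{-d}$, given $\mathcal G_i$. Parseval's identity and Minkowski's inequality then yield
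$$\mathbb E[\langle\Phi-\Phi_{i+1},\psi\rangle^2\mid\mathcal G_i]^{1/2}\le\tfrac3{10}2^{-d/2}\,\mathbb E_{j,j'}\|\psi(j,j',\cdot)\|\le2^{-d/2}\|\psi\|.$$
Unpredictability is unchanged. Lemma A.4 and the Markov argument in the proof of Theorem 1 give the bound. ∎

## A.5 DCS construction

**Proof of Theorem 4.** Include the coins of $\mathcal A$ in the randomness of the loss.

*Step 1: the tree.* Let $b=\lceil\log_2(4/\tau)\rceil$ and $N=qb$. Draw $\omega_1,\dots,\omega_q$ independently and uniformly from $[0,1]$. Answer the $i$th query $\phi$ by performing $b$ steps of binary search for $\mathbb E_D\phi$ in $[\omega_i-2,\omega_i+2]$ and returning the final midpoint. The answer is $\tau$-accurate.

A comparison with a threshold $t$ tests the sign of the mean of $(\phi-t)/4\in[-1,1]$. This defines a complete binary tree of depth $N$, with a query $\phi_v$ at each internal node and an output at each leaf. The tree does not depend on $D$. Let $v_0,\dots,v_N$ be the path determined by the signs of the means $\bar\phi_v$ under $D$.

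Along this path, the $i$th query is independent of $\omega_i$. Its thresholds lie in a uniformly shifted lattice with spacing greater than $\tau/2$. Put $\kappa=\delta\tau/(16q)$. The mean of that query is within $4\kappa$ of the lattice with probability at most $16\kappa/\tau$. Hence, with probability at least $1-\delta$,
$$|\bar\phi_{v_t}|\ge\kappa\qquad(0\le t<N).\tag{8}$$

*Step 2: the loss.* Let $\lambda\in(0,1]$ be chosen in Step 4. Put $R=2N+1$ and $\zeta=\lambda/(3R)$, and choose a prime $Q$ with
$$64(N+1)\zeta^{-6}<Q\le128(N+1)\zeta^{-6}.$$
There are fewer than $2^{N+2}$ variables $m_v,u_v$. Use the bits of the index $i$ of each variable as the coefficients of a polynomial of degree at most $N+1$ over $\mathbb F_Q$. Let $e_i\in\mathbb R^{Q^2}$ be $Q^{-1/2}$ times the indicator of its graph. These are unit vectors, and
$$0\le\langle e_i,e_j\rangle\le(N+1)/Q\le\zeta^6/64\qquad(i\ne j).\tag{9}$$

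For $w$ in the unit ball of $\mathbb R^{Q^2}$, give variable $i$ the value $R\langle w,e_i\rangle$. Let $a_v(w)=(m_v,m_{v+},m_{v-},u_{v+},u_{v-})$.

The function $g_v$ in (2) and its gradient vanish at the origin. Its gradient is $12$-Lipschitz, since the three kinds of terms contribute at most $6$, $4$, and $2$. With $T$ from Lemma A.3, define
$$\ell_0(w;z,z')=(m_\emptyset-1)^2+\sum_{v\text{ internal}}(Tg_v)(a_v(w)).$$
Its risk $L_0$ is obtained by replacing $g_v$ with $\bar g_v$ from (3). Thus $L_0$ is a sum of nonnegative convex terms under every $D$.

*Step 3: the Lipschitz constant.* Call $i$ *heavy* if $|\langle w,e_i\rangle|>\zeta$, and put $n_0=\lceil2/\zeta^2\rceil$. By (9), the Gram matrix of any $n_0$ of the vectors has norm at most $2$. If all of them were heavy, we would obtain $n_0\zeta^2<2$. Hence fewer than $n_0$ variables are heavy.

A node with no heavy variable has $\|a_v\|\le\sqrt5\lambda/3<\lambda$, so its term and gradient vanish. Each variable appears in at most two node terms, and each term has gradient norm at most $5CR^2$. Therefore $\ell_0$ is $M_0$-Lipschitz with $M_0=(10Cn_0+4)R^2$. Set
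$$\ell=\ell_0/M_0,\qquad\alpha=N\lambda/M_0.$$
This proves the first claim.

*Step 4: decoding.* The decoder starts at the root, repeatedly moves to the child of larger mass, and returns the output at the leaf. Assume (8).

Consider the assignment $a^\circ$ with $m_{v_t}=1$, $u_{v_{t+1}}=|\bar\phi_{v_t}|$, and all other variables zero. It makes every $\bar g_v$ vanish and satisfies $\sum_i|a_i^\circ|\le R$. Thus $w^\circ=R^{-1}\sum_ia_i^\circ e_i$ lies in the unit ball. By (9), each variable at $w^\circ$ is within $\lambda/3$ of its value in $a^\circ$.

Consequently, the terms of nodes off the path vanish at $w^\circ$. On the path, we have $\bar g_v\le6\lambda^2$ and $\|a_v\|\le3$. Lemma A.3 gives $L_0(w^\circ)\le C_1N\lambda$ for an absolute constant $C_1$.

Let $w$ be any $\alpha$-approximate minimizer of the risk of $\ell$. Then $L_0(w)\le(C_1+1)N\lambda$. Since all terms are nonnegative, Lemma A.3 shows that $(m_\emptyset-1)^2$ and every $\bar g_v(a_v(w))$ are at most
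$$\eta^2:=C_2N\lambda,\qquad C_2=C_1+1+C.$$
Choose $\lambda=\kappa^2/(64C_2N^3)$, so that $\eta=\kappa/(8N)$.

Let $v=v_t$, and let $vs$ be its child off the path. Then $s\bar\phi_v=-|\bar\phi_v|$, and (3) gives
$$|\bar\phi_v|\,m_{vs}=(u_{vs}-s\bar\phi_vm_{vs})-u_{vs}\le2\eta.$$
Hence $m_{vs}\le2\eta/\kappa\le1/4$. The first term of (3) then gives $m_{v_{t+1}}\ge m_{v_t}-3\eta/\kappa$. Starting from $m_\emptyset\ge1-\eta$, every node on the path has mass at least $1-4N\eta/\kappa=1/2$.

The decoder therefore follows the path, which proves the second claim. With this choice of $\lambda$, both $p=Q^2$ and $1/\alpha$ are polynomial in $q$, $1/\tau$, and $1/\delta$.

*Step 5: computation.* The decoder visits only $N$ levels. To compute the loss and its gradient, it suffices to list the heavy variables. We use the following result of Guruswami and Sudan [18]. Given $n$ distinct points in $\mathbb F_Q^2$, all polynomials of degree at most $k$ that pass through more than $\sqrt{kn}$ of them can be listed in time $\mathrm{poly}(n,Q)$.

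Let $B$ be the set of coordinates of $w$ with modulus at least $\zeta/(2\sqrt Q)$. Then $|B|\le4Q/\zeta^2$. The coordinates outside $B$ contribute at most $\zeta/2$ to $|\langle w,e_i\rangle|$. By Cauchy–Schwarz, the graph of a heavy variable therefore contains more than $Q\zeta^2/4$ points of $B$. Our choice of $Q$ gives
$$Q\zeta^2/4>\sqrt{(N+1)|B|}.$$
List decoding thus finds every heavy variable. The queries at the corresponding nodes are obtained by running $\mathcal A$ on the answers those nodes encode. This proves the third claim. ∎

**Proof of Corollary 1.** By Theorem 4 with $\delta=1/3$, it suffices to give efficient deterministic SQ learners. Theorem 3 gives one for staircases. For halfspaces, we combine the band argument of [13] with the perceptron potential argument, as used with averaged updates in [6]. Assume $d\ge2$, since one query suffices when $d=1$.

Let $\|\theta\|=1$, and set $\epsilon'=\beta\epsilon$, $\gamma=\beta\epsilon'/(2d)$, and $b=\gamma/2$. For $w\ne0$, let $x_\perp$ be the component of $x$ orthogonal to $w$, and define
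$$g(w)=\mathbb E\Big[y\,\frac{x_\perp}{\|x_\perp\|}\ \Big|\ |\langle w,x\rangle|\le b\|w\|\Big].$$
Write $\theta=\cos\vartheta\,w/\|w\|+\sin\vartheta\,e$ with a unit vector $e\perp w$, and suppose that $\sin\vartheta\ge\epsilon'$.

In the band, $f(x)$ has the sign of $\langle e,x\rangle$ unless $|\langle e,x\rangle|\le b/\epsilon'$. This exception has conditional probability at most $b/\epsilon'$. The variable $\langle e,x\rangle/\|x_\perp\|$ lies in $[-1,1]$, is independent of the band, and has second moment $1/(d-1)$. Hence
$$\langle g(w),\theta\rangle\ge\epsilon'(\beta/d-2b/\epsilon')=\gamma.$$

The band has a known probability of at least $b/3$. Thus $d$ queries of tolerance $\gamma b/(6\sqrt d)$, followed by projection, give $\hat g\perp w$ with $\|\hat g-g(w)\|\le\gamma/2$. Start from a unit vector and iterate $w\leftarrow w+\hat g$. If the first $t$ iterates all have $\sin\vartheta\ge\epsilon'$, then
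$$t\gamma/2-1\le\langle w_t,\theta\rangle\le\|w_t\|\le\sqrt{1+4t}.$$
Within $O(\gamma^{-2})$ steps, some iterate or its negative therefore has error at most $\epsilon'/2$.

Query $\mathbb E[yh(x)]$ with tolerance $\epsilon'/2$ for the halfspaces given by all iterates and their negatives, and return the best one. For every classifier $h$,
$$2\beta\,\mathrm{err}_f(h)\le\mathbb E[y\operatorname{sgn}f(x)]-\mathbb E[yh(x)]\le2\,\mathrm{err}_f(h).$$
For the returned classifier, the middle quantity is at most $2\epsilon'$. Its error is therefore at most $\epsilon$. ∎
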